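\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,natbib,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\V}{\mathcal V}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ran}{ran}

\title{\bf Few-Round Distributed Principal Component Analysis:\\
A Short Proof of the Efficiency Theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Splitting a sample across machines can make principal component analysis (PCA)
less accurate. In the Gaussian spiked model, Li, Zhang and Zhou found the exact
loss caused by averaging local eigenspaces, and showed that one round of
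shifted subspace iteration removes it. We derive both theorems from one
elementary matrix identity. It applies equally to the pooled, one-round and
two-round estimators, and reduces each risk to the variance of an average. No
expansion of spectral projectors or matrix Bernstein inequality is needed, and
the number of machines may grow with the dimension at any rate. We also prove
their sub-Gaussian theorem under two uniformity conditions, and show that it
fails if either is dropped.
\end{abstract}

\section{Introduction}

When data are held by many machines, forming the full sample covariance matrix
is expensive, and one would like to estimate its leading eigenspace from a few
short messages. \citet{fan} let every machine report its own leading eigenspace
and then average the corresponding projectors. This takes one round of
communication, and it attains the error rate of PCA on the pooled sample when
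the local samples are large enough.

\citet{lzz} study the harder regime in which the local sample size is comparable
to the dimension. Their main result has two parts. In the Gaussian spiked model
above the local phase transition, the one-round risk exceeds the pooled risk by
an explicit factor. A second round, consisting of one step of shifted subspace
iteration, brings that factor down to one.

Two later papers treat the first round in the same regime. For a
signal-plus-noise model and a fixed number of datasets, \citet{baharav} obtain
the limiting accuracy of projector averaging from the Gram matrix of the local
singular vectors, and compare it with pooling. \citet{debiased} use resolvents
to prove consistency of projector averaging under a sixth moment condition. For
the efficiency of the second round, the only proof we know is that of
\citet{lzz}.

\subsection{Problem Formulation}

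There are $K$ machines with $n$ observations each. The $N=Kn$ observations
$x_j^k\in\R^p$ are i.i.d.\ and centered, with covariance matrix $\Sigma$. Its
eigenvalues are $\lambda_1\ge\dots\ge\lambda_p$, and $\lambda_r>\lambda_{r+1}$
for a fixed $r$. Let $U=(u_1,\dots,u_r)$ hold the first $r$ eigenvectors, and put
$P=UU^\top$ and $Q=I-P$. The problem is to compare the mean squared Frobenius
errors of distributed and pooled estimators of $P$.

\subsection{Main Contributions and Notations}

Our contribution is a simpler proof of both parts of the main result, stated
below as Theorems~\ref{thm:one} and~\ref{thm:two}. The original proof analyzes
each of the three estimators by a different method, as summarized in
Table~\ref{tab}. We observe that all three satisfy the same equation, and
rearrange that equation once (Lemma~\ref{lem:key}). The resulting bound holds for
perturbations of every size, so it can be integrated directly. In particular it
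controls the remainders in expectation, as the theorems require, whereas the
original argument bounds them in probability.

\begin{table}[ht]
\centering\small
\caption{How the three risks are computed.}\label{tab}
\begin{tabular}{p{0.13\textwidth}p{0.47\textwidth}p{0.28\textwidth}}
\toprule
Estimator & \citet{lzz} & This paper\\
\midrule
Pooled & Random matrix limit of the pooled eigenvectors & Lemma~\ref{lem:key}\\[3pt]
One round & Matrix Bernstein inequality with intrinsic dimension
\citep{tropp}; higher-order Davis--Kahan theorem
& Lemma~\ref{lem:key}; a fourth moment\\[3pt]
Two rounds & A further higher-order expansion, about the pooled eigenspace;
a four-block decomposition; Davis--Kahan theorem & Lemma~\ref{lem:key}\\
\bottomrule
\end{tabular}
\end{table}

The risk computation quotes two classical facts about a single sample covariance
matrix: a bound on its operator norm error and the limit of its spiked
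eigenvectors. The original proof quotes both as well. \citet{lzz} mention that
the convergence theorem for subspace iteration could in principle handle the
second round. That route would still need separate treatments of the one-round
error and the pooled risk.

Several ingredients are borrowed. The symmetry argument for the mean of a local
projector comes from \citet{fan} and \citet{lzz}. Measuring the fluctuation of
the average in Frobenius norm follows the former, and our one-round variance
calculation condenses that of the latter. Lemma~\ref{lem:key}(a) is a bound of
\citet{dk} type, proved as in \citet{luo}. For exact eigenspaces, the leading
term in Lemma~\ref{lem:key}(b) is classical; see \citet{fan}, and \citet{zhong}
for a recent general treatment. That one correction of a rate-optimal estimator
can be efficient is the familiar one-step principle \citep[Section~5.7]{vdv}.

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the
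Frobenius norm. Constants in $\lesssim$ and $O(\cdot)$ do not depend on $K,n,p$.
All projectors are orthogonal. The \emph{leading projector} of a symmetric matrix
projects onto its first $r$ eigenvectors, with ties broken in any measurable way.
For a projector $\Pi$ of rank $r$, set
\[
d(\Pi)=\|(I-\Pi)U\|_F\le\sqrt r,\qquad\text{so that}\qquad
\|\Pi-P\|_F^2=2r-2\tr(\Pi P)=2d(\Pi)^2 .
\]

\section{Methodology}

Let $\tilde\Sigma_k=n^{-1}\sum_jx_j^k(x_j^k)^\top$ and
$\hat\Sigma=K^{-1}\sum_k\tilde\Sigma_k$, with leading projectors $\tilde P_k$ and
$\hat P$, and put $\Delta=\hat\Sigma-\Sigma$. The pooled estimator is $\hat P$.
The one-round estimator $\hat U^{(1)}$ of \citet{fan} consists of the first $r$
eigenvectors of
\[
M=\frac1K\sum_{k=1}^K\tilde P_k .
\]

\subsection{Shifted Subspace Iteration}

Write $\Pi_t=\hat U^{(t)}(\hat U^{(t)})^\top$. The algorithm of \citet{lzz} takes
$\hat U^{(t+1)}$ to be the $p\times r$ orthonormal factor in a QR factorization of
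\[
(\hat\Sigma-s_tI)\hat U^{(t)},\qquad
s_t=\frac{\tr[\hat\Sigma(I-\Pi_t)]}{p-r}.
\]
Given $\hat U^{(t)}$, this matrix is linear in $\hat\Sigma$. It is therefore an
average of $K$ local messages of size $p\times r$.

Our starting point is the equation
\begin{equation}\label{eq:common}
(I-\Pi')H\Pi=0,
\end{equation}
which says that $H$ maps the range of $\Pi$ into the range of $\Pi'$. The second
round satisfies it with $H=\hat\Sigma-s_1I$, $\Pi=\Pi_1$ and $\Pi'=\Pi_2$, even if
the matrix being factorized is rank deficient. The pooled and one-round
estimators satisfy it with $\Pi'=\Pi$, where $H$ is $\hat\Sigma$ or $M$ minus any
multiple of the identity.

\section{Theory}

We use the efficiency criterion of \citet{lzz}.

\begin{definition}[Asymptotic efficiency]
The variance ratio of the $t$-round estimator is
\[
\V(\hat U^{(t)})=\frac{\E\|\Pi_t-P\|_F^2}{\E\|\hat P-P\|_F^2}
=\frac{\E\, d(\Pi_t)^2}{\E\, d(\hat P)^2}.
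\]
The estimator is asymptotically efficient if this ratio tends to $1$ when first
$n,p\to\infty$ and then $K\to\infty$.
\end{definition}

\subsection{Gaussian Spiked Model}

\begin{assumption}[Gaussian spiked model]\label{as:gauss}
The observations are Gaussian and $\Sigma=I+ULU^\top$, where
$L=\diag(l_1,\dots,l_r)$ is fixed with $l_1>\dots>l_r>0$. Moreover
$p/n\to c\in(0,\infty)$.
\end{assumption}

The displayed limits in the next two theorems are Theorems~3 and~4 of
\citet{lzz}, under the same hypotheses. The last sentence of each is an addition.

\begin{theorem}[One-round distributed PCA]\label{thm:one}
Let Assumption~\ref{as:gauss} hold with $l_r>\sqrt c$. Then
\[
\lim_{K\to\infty}\lim_{n,p\to\infty}\V(\hat U^{(1)})
=\frac{\sum_{i=1}^r(1+l_i)/(l_i^2-c)}{\sum_{i=1}^r(1+l_i)/l_i^2}>1 .
\]
The same limit is attained when $K$ tends to infinity together with $n$ and $p$,
at any rate.
\end{theorem}

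\begin{theorem}[Variance reduction]\label{thm:two}
Let Assumption~\ref{as:gauss} hold with $l_r>\sqrt c$. Then
\[
\lim_{K\to\infty}\lim_{n,p\to\infty}\V(\hat U^{(2)})=1 .
\]
In fact $|\V(\hat U^{(2)})-1|\lesssim K^{-1/2}$, uniformly over all large $K,n,p$.
\end{theorem}

\subsection{More General Cases}

\citet{lzz} also consider a sub-Gaussian model with an arbitrary starting value.
Nothing in this subsection is needed for Theorems~\ref{thm:one}
and~\ref{thm:two}.

\begin{assumption}[Sub-Gaussian distribution]\label{as:sub}
Each observation is $Az$, where $AA^\top=\Sigma$ and $z\in\R^p$ has i.i.d.\
coordinates with mean $0$, variance $1$ and bounded sub-Gaussian norm. Put
$\sigma^2=(p-r)^{-1}\sum_{j>r}\lambda_j$ and
$\delta=\max_{j>r}|\lambda_j-\sigma^2|$. The eigenvalue $\lambda_1$ is bounded,
and there are positive constants with $n\ge C_1p$, $N\le C_2p^3$ and
$\lambda_r\ge\sigma^2+\delta+c_1$.
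\end{assumption}

\begin{theorem}[Bias alleviation]\label{thm:three}
Let Assumption~\ref{as:sub} hold. Start the iteration from any $\hat U^{(1)}$,
which may depend on the data, and suppose that for a constant $c_0>0$,
\begin{equation}\label{eq:unif}
\|\Pi_1-P\|\le1-c_0\qquad\text{and}\qquad\sigma^2\ge c_0 .
\end{equation}
Fix $\varepsilon>0$ and choose $T$ in either of the following ways.
\begin{enumerate}
\item If $\delta\lesssim(pr/N)^\alpha$ for some $\alpha>0$, take
$T=\max\{3,\lceil1+1/(2\alpha)+\varepsilon\rceil\}$.
\item For arbitrary $\delta$, take $T=\lceil\log^{1+\varepsilon}(N/(pr))\rceil$.
\end{enumerate}
Then $\lim_{K\to\infty}\limsup_{n,p\to\infty}|\V(\hat U^{(T)})-1|=0$.
\end{theorem}

An upper limit appears because Assumption~\ref{as:sub} does not make $p/n$ or the
spectrum converge.

\begin{remark}[The uniformity conditions]
Theorem~8 of \citet{lzz} assumes only $\|\Pi_1-P\|<1$ in place of
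\eqref{eq:unif}. Read literally, that statement is false, and neither half of
\eqref{eq:unif} can be dropped. Take Gaussian data with $r=1$ and $n=p$.

First let $\Sigma=I+2u_1u_1^\top$, and start from the second eigenvector of
$\hat\Sigma$. Almost surely it is not orthogonal to $u_1$, and the iteration never
moves it. Hence $d(\Pi_T)^2\ge1-d(\hat P)^2$, and $\V\gtrsim K$ for large $K$ by
\eqref{eq:pool} below.

Next let $\Sigma=\diag(3,1,0,\dots,0)$, start from
$(1,1,0,\dots,0)^\top/\sqrt2$, and choose $T$ as in case~2. For fixed $K$ the
number $T$ is fixed, while $\|\Delta\|\to0$ and $s_t\to0$ in probability. The
pooled risk tends to zero, but the direction of $\hat U^{(T)}$ approaches that of
$(3^{T-1},1,0,\dots,0)^\top$. Hence $\V\to\infty$.
\end{remark}

\section{Discussion}

The proof explains both theorems in the same way. If $H$ is close to a rank $r$
matrix $UDU^\top$, the first-order error of $\Pi'$ in \eqref{eq:common} is
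$QHUD^{-1}$, which does not involve $\Pi$. The second round and pooled PCA use the
same $H$ up to a small shift, so their risks agree to first order. The first
round uses a different $H$ and has a larger risk. Of the starting value, the
second round needs only $\E\,d(\Pi_1)^4\lesssim K^{-2}$. Any other initial
estimator with this property would serve, however it depends on the data.

\appendix

\section{Proof of Theoretical Results}

\subsection{Proof of Theorems \ref{thm:one} and \ref{thm:two}}\label{app:main}

We prove one deterministic lemma and apply it to the three estimators in turn.

\begin{lemma}[One-step error]\label{lem:key}
Let $H=UDU^\top+E$, where $E$ is symmetric and $D$ is diagonal with diagonal
entries in $[1/\kappa,\kappa]$. The following hold with constants depending only
on $r$ and $\kappa$.
\begin{enumerate}
\item[(a)] The leading projector $\Pi$ of $H$ satisfies $d(\Pi)\lesssim\|E\|$.
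\item[(b)] Any projectors $\Pi,\Pi'$ of rank $r$ with $(I-\Pi')H\Pi=0$ satisfy
\[
\bigl|\,d(\Pi')^2-\|QEUD^{-1}\|_F^2\,\bigr|\lesssim\bigl(\|E\|+d(\Pi)\bigr)^3 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Weyl's inequality gives $\|(I-\Pi)H\|\le\|E\|$, and
$(I-\Pi)U=(I-\Pi)(H-E)UD^{-1}$.

(b) Put $R=I-\Pi'$, $Y=(I-\Pi)U$ and $h=\|E\|+\|Y\|_F$. Since $\Pi U=U-Y$ and
$U^\top Y=Y^\top Y$, the equation $RH\Pi U=0$ rearranges to
\begin{equation}\label{eq:identity}
RU=-REUD^{-1}+R\,(UDY^\top Y+EY)\,D^{-1}.
\end{equation}
In Frobenius norm, the first term on the right is $O(h)$. The second is $O(h^2)$,
and also $O(h)$ because $\|Y\|\le1$. Hence $\|R-Q\|_F=\sqrt2\,\|RU\|_F\lesssim h$.
Replacing $R$ by $Q$ in the first term therefore gives
$\|RU+QEUD^{-1}\|_F\lesssim h^2$. Both $RU$ and $QEUD^{-1}$ are $O(h)$, so their
squared norms differ by $O(h^3)$.
\end{proof}

Taking expectations in (b), with $D$ deterministic, we obtain
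\begin{equation}\label{eq:risk}
K\,\E\,d(\Pi')^2=\sum_{i=1}^r\frac{K\,\E\|QEu_i\|^2}{D_{ii}^2}+O(K^{-1/2})
\quad\text{whenever}\quad \E\|E\|^4+\E\,d(\Pi)^4\lesssim K^{-2}.
\end{equation}
If $\Pi=\Pi'$ is the leading projector of $H$, then by (a) it suffices to bound
$\E\|E\|^4$. Below, $n$ and $p$ exceed a threshold that does not depend on $K$.

\subsubsection{The pooled estimator}

Take $H=\hat\Sigma-I$, $D=L$ and $E=\Delta$. Proposition~\ref{prop:norm} gives
$\E\|\Delta\|^4\lesssim K^{-2}$. The vector $Q\Delta u_i$ is the average of $N$
independent copies of $(u_i^\top x)\,Qx$, whose two factors are independent and
centered. Thus $\E\|Q\Delta u_i\|^2=(1+l_i)(p-r)/N$, and \eqref{eq:risk} yields
\begin{equation}\label{eq:pool}
K\,\E\,d(\hat P)^2=\frac{p-r}{n}\sum_{i=1}^r\frac{1+l_i}{l_i^2}+O(K^{-1/2}).
\end{equation}

\subsubsection{The first round}

The law of the data is invariant under every orthogonal map that sends each $u_i$
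to $\pm u_i$. So $\E\tilde P_1$ commutes with all these maps, which forces
\[
\E\tilde P_1=UDU^\top+bI
\]
with $D$ diagonal. Since $\E\tilde P_1$ is positive semidefinite with trace $r$,
we have $0\le b\le r/(p-r)$. Proposition~\ref{prop:vec} and bounded convergence
now give $D_{ii}\to a_i>0$, where $a_i=(1-c/l_i^2)/(1+c/l_i)$.

Take $H=M-bI$. Then $E=K^{-1}\sum_k\xi_k$, where the matrices
$\xi_k=\tilde P_k-\E\tilde P_k$ are independent and centered, with
$\|\xi_k\|_F\le2\sqrt r$. In the expansion
\[
K^4\,\E\|E\|_F^4=\sum_{k_1,k_2,k_3,k_4}
\E\bigl[\tr(\xi_{k_1}\xi_{k_2})\tr(\xi_{k_3}\xi_{k_4})\bigr],
\]
a term vanishes if some index occurs exactly once. At most $3K^2$ bounded terms
remain. So $\E\|E\|^4\lesssim K^{-2}$, and by Lemma~\ref{lem:key}(a),
\begin{equation}\label{eq:start}
\E\,d(\Pi_1)^4\lesssim K^{-2}.
\end{equation}
Using independence, $\tilde P_1^2=\tilde P_1$ and Proposition~\ref{prop:vec}, we get
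\[
K\,\E\|QEu_i\|^2=\E\|Q\tilde P_1u_i\|^2
=\E\bigl[u_i^\top\tilde P_1u_i-\|U^\top\tilde P_1u_i\|^2\bigr]\to a_i-a_i^2 .
\]
As $(1-a_i)/a_i=c(1+l_i)/(l_i^2-c)$, formula \eqref{eq:risk} becomes
\begin{equation}\label{eq:one}
K\,\E\,d(\Pi_1)^2=c\sum_{i=1}^r\frac{1+l_i}{l_i^2-c}+o(1)+O(K^{-1/2}),
\end{equation}
where the $o(1)$ term does not depend on $K$ and vanishes as $n,p\to\infty$.

\subsubsection{The second round}

Take $H=\hat\Sigma-s_1I$, $\Pi=\Pi_1$ and $\Pi'=\Pi_2$, with $D=L$ and
$E=\Delta+(1-s_1)I$. By the definition of the shift,
\[
|s_1-1|=\frac{\bigl|\tr[(\Delta+ULU^\top)(I-\Pi_1)]\bigr|}{p-r}
\le\|\Delta\|+l_1d(\Pi_1)^2 .
\]
So $\|E\|\lesssim\|\Delta\|+d(\Pi_1)$, and \eqref{eq:risk} applies by
\eqref{eq:start}. Since $QEu_i=Q\Delta u_i$, the leading term is the pooled one:
\begin{equation}\label{eq:two}
K\,\E\,d(\Pi_2)^2=K\,\E\,d(\hat P)^2+O(K^{-1/2}).
\end{equation}
Dividing \eqref{eq:one} and \eqref{eq:two} by \eqref{eq:pool} proves both
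theorems. \qed

\subsection{A Note on the Inner Limits}\label{app:inner}

The estimates above place both the upper and the lower limit in $n,p$ within
$O(K^{-1/2})$ of the asserted value. The notation $\lim_K\lim_{n,p}$ also presumes
that these two agree for each large $K$. For the second round this is left
implicit in \citet{lzz}. We verify it here for completeness; it plays no part in
computing the limits.

Fix a large $K$. All inequalities below hold with probability tending to one as
$n,p\to\infty$. Let $\mathcal A$ consist of the sequences of random matrices $X$
such that, for each $\eta>0$, some fixed noncommutative polynomial $f$ satisfies
$\|X-f(\tilde\Sigma_1,\dots,\tilde\Sigma_K)\|\le\eta$. The norms
$\|\tilde\Sigma_k\|$ are bounded, so $\mathcal A$ is an algebra.

For $X\in\mathcal A$, the matrix $U^\top XU$ has a constant limit in probability.
It suffices to check this for polynomials. Write
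$\tilde\Sigma_k=\Sigma^{1/2}W_k\Sigma^{1/2}$ and
$\Sigma^{1/2}=I+U[(I+L)^{1/2}-I]U^\top$. Then $U^\top XU$ is a fixed polynomial in
the entries of matrices $U^\top wU$, with $w$ a word in the $W_k$. By orthogonal
invariance of $w$, we may replace $U$ by an independent uniformly distributed
frame. Hence $U^\top wU=p^{-1}\tr(w)I_r+o_p(1)$, which converges by
Proposition~\ref{prop:inner}(b).

By the Weierstrass theorem, $\mathcal A$ contains the leading projector of any
symmetric member whose $r$th and $(r+1)$th eigenvalues are separated by a fixed
interval. Proposition~\ref{prop:inner}(a) thus gives
$\hat P,\tilde P_k,M\in\mathcal A$. Next,
\[
\lambda_r(M)\ge\lambda_{\min}(U^\top MU)=a_r+o_p(1),\qquad
\lambda_{r+1}(M)\le\|QMQ\|_F\le\sqrt{r/K}+o_p(1),
\]
because for $k\ne m$ the nonnegative variable $\tr(Q\tilde P_kQ\tilde P_m)$ has
mean $b^2(p-r)\to0$. So $\Pi_1\in\mathcal A$. Also
$s_1=p^{-1}\tr\hat\Sigma+o_p(1)=1+o_p(1)$, so $H=\hat\Sigma-s_1I$ and $H\Pi_1H$
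belong to $\mathcal A$. Every unit vector $x\in\ran\Pi_1$ satisfies
\[
\lambda_r(M)^{1/2}\le\|M^{1/2}x\|\le\|Px\|+\|QMQ\|^{1/2},\qquad
\|Hx\|\ge l_r\|Px\|-\|\Delta\|-|s_1-1| .
\]
Since $\|\Delta\|\lesssim K^{-1/2}$, it follows that $\|Hx\|\ge l_r\sqrt{a_r}/2$.
So $H\Pi_1H$ has rank $r$ and its $r$th eigenvalue is bounded below. Its leading
projector $\Pi_2$ therefore lies in $\mathcal A$.

Consequently $d(\Pi)^2=r-\tr(U^\top\Pi U)$ converges in probability, and hence in
mean, for $\Pi=\hat P,\Pi_1,\Pi_2$. The limit for $\hat P$ is positive by
\eqref{eq:pool}, so both ratios converge. \qed

\subsection{Proof of Theorem \ref{thm:three}}

Put $\omega=\sqrt{p/N}$, so that $p^{-1}\lesssim\omega\lesssim K^{-1/2}$. Write
$e=\|\Delta\|$, $\hat Q=I-\hat P$ and $\hat d=d(\hat P)$.
Proposition~\ref{prop:norm} gives $\E e^4\lesssim\omega^4$. By the triangle
inequality in $L^2$, it suffices to show that as $K\to\infty$, uniformly in large
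$n,p$,
\begin{equation}\label{eq:goal}
\E\hat d^{\,2}\gtrsim\omega^2\qquad\text{and}\qquad
\E\|\Pi_T-\hat P\|_F^2=o(\omega^2).
\end{equation}

For the first claim, let $\Lambda=\diag(\lambda_1,\dots,\lambda_r)$. Since
$\hat Q$ commutes with $\hat\Sigma$,
\[
\hat Q(\hat\Sigma-\sigma^2I)\,\hat QU=\hat QU(\Lambda-\sigma^2I)+\hat Q\Delta U,
\]
and $\|\hat Q(\hat\Sigma-\sigma^2I)\|\le\delta+e$ by Weyl's inequality. This gives
$(\delta+c_1)\hat d\le(\delta+e)\hat d+\sqrt r\,e$, so $\hat d\lesssim e$. It also
gives
\begin{equation}\label{eq:lower}
\|Q\Delta U\|_F\le\|\hat Q\Delta U\|_F+\sqrt2\,e\hat d\lesssim\hat d+e^2 .
\end{equation}
Put $B=A^\top PA$ and $B'=A^\top QA$, so that $BB'=0$. As $\E z_1^4\ge1$,
\begin{align*}
N\,\E\|Q\Delta U\|_F^2=\E[(z^\top Bz)(z^\top B'z)]
&=\tr B\,\tr B'+(\E z_1^4-3)\sum_jB_{jj}B'_{jj}\\
&\ge\tr B\,[(p-r)\sigma^2-2\lambda_1]\gtrsim p .
\end{align*}
With \eqref{eq:lower}, we get $\omega^2\lesssim\E\hat d^{\,2}+\omega^4$, which
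proves the first claim.

For the second we follow \citet{lzz} in using the contraction of subspace
iteration \citep[Section~8.2]{gvl}. For all $t$ we have
$|s_t-\sigma^2|\le e+r\lambda_1/(p-r)$. Set $\eta=2e+r\lambda_1/(p-r)$, so that
$\E\eta^4\lesssim\omega^4$. The eigenvalues of $\hat\Sigma-s_tI$ are at least
$\delta+c_1-\eta$ on $\ran\hat P$, and at most $\delta+\eta$ in modulus on
$\ran\hat Q$.

Fix a small constant $\eta_0>0$. The event $\eta>\eta_0$ has probability
$O(\omega^4)$, so its contribution to \eqref{eq:goal} is negligible. Outside it,
$\|\Pi_1-\hat P\|\le1-c_0/2$ and
\[
\rho:=\frac{\delta+\eta}{\delta+c_1-\eta}\le\rho_0
\]
for a constant $\rho_0<1$. Each nonzero $x\in\ran\Pi_1$ then has
$\|\hat Qx\|/\|\hat Px\|\le2/c_0$. Multiplication by $\hat\Sigma-s_tI$ keeps the
denominator nonzero and multiplies this ratio by at most $\rho$. No rank is lost,
and
\[
\|\Pi_T-\hat P\|_F=\sqrt2\,\|\hat Q\hat U^{(T)}\|_F\lesssim\rho^{T-1}.
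\]
In case~1, $T\ge3$ is fixed and
$\rho^{T-1}\lesssim\delta^{T-1}+\eta^2\lesssim\omega^{1+2\alpha\varepsilon}+\eta^2$.
In case~2, $\rho^{T-1}\le\rho_0^{T-1}=o(\omega)$. Either bound gives the second
claim. \qed

\section{Some Useful Results}

These are the published results quoted above. Appendix~\ref{app:main} uses only
the first two.

\begin{proposition}[Covariance estimation; {\citealp[Theorem~4.6.1 and its proof]{vershynin}}]
\label{prop:norm}
Let $z_1,\dots,z_N\in\R^p$ be independent, centered and isotropic, with bounded
sub-Gaussian norm. For $t\ge0$ and $h=(\sqrt p+t)/\sqrt N$, with probability at
least $1-2\exp(-t^2)$,
\[
\Bigl\|N^{-1}\sum_jz_jz_j^\top-I\Bigr\|\lesssim\max(h,h^2).
\]
\end{proposition}

Under either assumption, $\lambda_1$ and $p/N$ are bounded. Integrating the tail
gives $\E\|\Delta\|^4\lesssim(p/N)^2$. Taking $t=\sqrt p$ gives
$\|\Delta\|\lesssim\sqrt{p/N}$ with probability tending to one.

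\begin{proposition}[Eigenvector alignment; \citealp{paul}; {\citealp[Theorem~2.14]{cl}}]
\label{prop:vec}
Under Assumption~\ref{as:gauss} with $l_r>\sqrt c$, in probability,
\[
U^\top\tilde P_1U\to\diag(a_1,\dots,a_r),\qquad a_i=\frac{1-c/l_i^2}{1+c/l_i}.
\]
\end{proposition}

\begin{proposition}[Used only in Appendix~\ref{app:inner}]\label{prop:inner}
Under Assumption~\ref{as:gauss} with $l_r>\sqrt c$ and $K$ fixed, the following
limits hold in probability.
\begin{enumerate}
\item[(a)] \citep{bs} For $i\le r$,
$\lambda_i(\tilde\Sigma_k)\to(1+l_i)(1+c/l_i)>(1+\sqrt c)^2$, while
$\lambda_{r+1}(\tilde\Sigma_k)\to(1+\sqrt c)^2$. The same holds for $\hat\Sigma$
with $c/K$ in place of $c$.
\item[(b)] \citep[see][]{redelmeier} For each fixed word $w$ in the independent
Wishart matrices $W_k=\Sigma^{-1/2}\tilde\Sigma_k\Sigma^{-1/2}$, the normalized
trace $p^{-1}\tr w$ converges to a constant.
\end{enumerate}
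\end{proposition}

\end{document}
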